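# The Price of Observable Memory in Adversarial Patrolling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based synthesis of patrolling strategies evaluates a finite-memory strategy as if the Attacker could read its memory. We bound the cost of this assumption from both sides. Consider a patrolling graph with $n$ vertices, attack times at most $D$, and largest target cost 1. The protection achieved with $m$ secret memory elements per vertex can be matched within $\varepsilon$ using $\varepsilon^{-2}\log m\cdot\mathrm{polylog}(nD)$ bits of observable, deterministically updated memory. Edge lengths may be arbitrary and detection imperfect. For small $\varepsilon$ and $m\ge\varepsilon^{-20}$, we construct graphs where $\Omega(\varepsilon^{-2}\log m)$ observable bits are necessary. Relative error is much more expensive: for every fixed factor, there are graphs with $O(m)$ vertices where matching the expected damage within that factor takes $2^{\Omega(m)}$ observable memory elements.

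## 1 Introduction

In an *adversarial patrolling game*, a Defender walks through a graph and tries to discover an intrusion before it is completed. The Attacker knows the Defender's randomized strategy, watches the walk, and chooses when and where to strike. The protection that a strategy $\sigma$ guarantees is its *value* $\mathrm{Val}(\sigma)$.

The Regstar algorithm of Klaška et al. [2021] searches among *regular* strategies, which keep one of finitely many memory elements and may update it at random. Its objective is a surrogate $\mathrm{RVal}(\sigma)$, which assumes that the Attacker also sees the memory. Claim 1 of that paper gives $\mathrm{Val}(\sigma)\ge\mathrm{RVal}(\sigma)$, with equality for strongly connected strategies with deterministic updates. Its Theorem 1 shows that such updates suffice to approach the optimum when memory is unlimited.

In practice, memory is the scarce resource, and a randomly updated memory can hold a secret for which $\mathrm{RVal}$ gives no credit. This limits every algorithm that maximizes $\mathrm{RVal}$, however good its optimizer. We ask how much observable memory it takes to replace $m$ secret elements.

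**Our contribution.** Let the largest target cost be 1, let $n$ be the number of vertices, and let $D$ be the longest attack time.

1. **An additive loss $\varepsilon$ is affordable.** For every $\sigma$ with $m\ge2$ elements per vertex, some deterministic-update $\sigma'$ with $O(\varepsilon^{-2}\log m\,\log(2nD)\log^3(2D))$ bits satisfies $\mathrm{RVal}(\sigma')\ge\mathrm{Val}(\sigma)-\varepsilon$ (Theorem 1).

2. **The product $\varepsilon^{-2}\log m$ cannot be improved.** For $\varepsilon\le1/3000$ and $m\ge\varepsilon^{-20}$, some graphs require $m^{\Omega(1/\varepsilon^2)}$ observable elements, even with random updates (Theorem 2). Writing $B=\varepsilon^{-2}\log m$, the number of bits needed on these graphs lies between $\Omega(B)$ and $O(B\log^4B)$.

3. **A relative loss can cost exponential memory.** There are graphs with $O(m)$ vertices, and target costs spanning a polynomial range, where matching the damage $1-\mathrm{Val}(\sigma)$ within a given factor $R\ge2$ requires $\exp(\Omega(m/(R^2\log R)))$ observable elements (Theorem 3).

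The obstacle in Theorem 1 is the length of an attack. The natural approach is to store a rounded version of the Attacker's belief about the secret memory. Rounding errors may then accumulate over $D$ time units, and with long edges $D$ can be exponential in the size of the input. We store $O(\log D)$ rounded beliefs, arranged so that an attack is affected by only $O(\log D)$ errors.

## 2 Related Work

Regular strategies were developed by Kučera and Lamser [2016] and Klaška et al. [2018, 2021]. Brázdil et al. [2022] improve the optimizer. Kůr et al. [2025] choose memory sizes automatically, against an Attacker who observes the memory. For unit edge lengths, Brázdil et al. [2015] construct $\varepsilon$-optimal deterministic-update strategies in time $(Dn/\varepsilon)^{O(D^2n^2)}$. Neither this bound nor the folding construction of Klaška et al. [2021] takes advantage of a small strategy with secret memory. We know of no earlier bound, in either direction, comparing the two kinds of memory in patrolling.

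The distinction has been studied in other models. Hansen et al. [2025] show that finite public memory is worthless in the Big Match, although finite private memory and a clock suffice. Ajtai et al. [2022] study streaming algorithms whose state is visible to an adversary. Sharan et al. [2018] predict the next output of a hidden Markov model from a short window, with an average-error guarantee. Here we need a guarantee after every history and over an entire attack.

We borrow several tools. Theorem 1 uses sparse approximation by sampling [Althöfer, 1994; Lipton and Young, 1994], dyadic time blocks like those in continual counting [Dwork et al., 2010], and the last-exit decomposition [Chung, 1973]. Its restarts follow the folding idea of Klaška et al. [2021]. Theorem 2 uses a hypercube estimator related to that of Duchi et al. [2013], with the seed shortened as in Newman [1991]. Theorem 3 is modelled on the index problem of one-way communication [Kremer et al., 1999].

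## 3 Patrolling Games

We use the model of Klaška et al. [2021]. A *patrolling graph* is a directed graph $(V,E)$ with positive integer traversal times $\mathit{time}(e)$ and a set of targets $T\subseteq V$. A target $\tau$ has an integer attack time $d(\tau)\ge1$, a cost $\alpha(\tau)>0$, and a detection probability $\beta(\tau)\in(0,1]$. We put $n=|V|$ and $D=\max_\tau d(\tau)$, and scale the costs so that $\max_\tau\alpha(\tau)=1$. We write $\log$ for $\log_2$.

### 3.1 Defender's strategy

A *regular strategy* $\sigma$ is a Markov chain, with an initial distribution, on a finite set of *eligible pairs* $(v,x)$. Here $v$ is a vertex and $x$ is a memory element. Transitions of positive probability must follow edges of the graph and are called *eligible edges*. Vertices that the strategy never uses need not carry any memory elements.

The *size* of $\sigma$ is the largest number of memory elements at one vertex. The strategy is *deterministic-update* if the current pair and the next vertex determine the next memory element.

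### 3.2 Attacker's strategy

Whenever the Defender leaves a vertex, the Attacker sees the walk so far and the edge being entered. He may then attack a target $\tau$, at most once in the play. Every visit to $\tau$ between $1$ and $d(\tau)$ time units later detects the attack independently with probability $\beta(\tau)$. An undetected attack causes damage $\alpha(\tau)$.

### 3.3 Evaluating Defender's strategy

The value $\mathrm{Val}(\sigma)$ is one minus the supremum of the expected damage over all Attacker's strategies. For an eligible edge $e$, let $\mathrm{miss}(e,\tau)$ be the probability that an attack at $\tau$ goes undetected when launched as the Defender enters $e$. Then

$$\mathrm{RVal}(\sigma)=1-\max_{e,\tau}\ \alpha(\tau)\,\mathrm{miss}(e,\tau).$$

Restricting a strategy to a bottom strongly connected component cannot decrease $\mathrm{RVal}$ or increase the size. In lower bounds, we may therefore assume that every eligible pair has an incoming eligible edge.

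## 4 The Method

**Theorem 1.** *Let $\sigma$ be a regular strategy of size at most $m$, where $m\ge2$, and let $0<\varepsilon<1$. Put $h=\lfloor\log D\rfloor+1$ and $K=\lceil32h^2\varepsilon^{-2}\ln(4nD)\rceil$. There is a deterministic-update regular strategy $\sigma'$ with $\mathrm{RVal}(\sigma')\ge\mathrm{Val}(\sigma)-\varepsilon$ and size*

$$M\le2^h\left(n^2D\binom{m+K-1}{K}\right)^{h+1}.$$

*In particular, $\log M=O(\varepsilon^{-2}\log m\,\log(2nD)\log^3(2D))$.*

The proof has three stages. We find beliefs from which $\sigma$ never offers a good attack, compress them into a finite chain, and evaluate that chain.

Set $H=2^h>D$, $\delta=\varepsilon/(8h)$ and $c=1-\mathrm{Val}(\sigma)+\varepsilon/2$. We assume $c<1$, since otherwise walking around any simple cycle proves the theorem.

### 4.1 Safe beliefs

A *position* is a pair $(e,r)$ with $1\le r\le\mathit{time}(e)$. It means that the Defender is on the edge $e=(u,v)$ and will reach $v$ in $r$ time units. The position is *at $u$* if $r=\mathit{time}(e)$. A *hidden state* consists of a position and the memory element already chosen for $v$. Thus $\sigma$ defines a Markov chain $X_0,X_1,\dots$ on hidden states, with one step per time unit.

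A *belief* is a distribution on hidden states that share one position. An *update* advances a belief by one step and conditions on a next position of positive probability.

Fix a target $\tau$. For $j\ge0$, let $p_j(X)$ be the probability, starting from $X$, of a successful detection at $\tau$ at one of the times $1,\dots,j$. Define $q_j(X)$ likewise for the times $0,\dots,j$. Both are zero for $j<0$. Put $g_j=q_j-p_j$. Then

$$q_j(X)=g_j(X)+\mathbb E[q_{j-1}(X_1)\mid X_0=X]\qquad(j\in\mathbb Z),\tag{1}$$

$$g_j(X)=\beta(\tau)\,\mathbf 1[X\text{ is at }\tau]\,(1-p_j(X))\qquad(j\ge0).\tag{2}$$

We extend these functions linearly to beliefs and suppress their dependence on $\tau$.

A belief $\mu$ is *bad* if it is at a vertex and $\alpha(\tau)(1-p_{d(\tau)}(\mu))>c$ for some $\tau$. It is *safe* if no sequence of zero or more updates makes it bad. Let $S$ be the set of safe beliefs on edges of length at most $D$.

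**Lemma 1.** *The set $S$ is nonempty. It is closed under updates and under mixtures of beliefs with the same position.*

The proof is a compactness argument, given in Appendix A.

### 4.2 The observable memory

Draw $K$ independent samples from a belief $\mu\in S$. By Hoeffding's inequality, their empirical distribution $a$ satisfies $|p_j(a)-p_j(\mu)|\le\delta$ for all targets and all $j\le D$, except with probability at most $2nDe^{-2K\delta^2}\le1/2$. Fix such an $a$ and call it the *label* of $\mu$. By (2),

$$|q_j(a)-q_j(\mu)|\le\delta\qquad(j\le D).\tag{3}$$

A label determines a position. There are at most $n^2D\binom{m+K-1}{K}$ labels. For each label $a$, fix a representative $\mu_a\in S$ with that label.

For $0\le t<H$, let

$$I(t)=\{2^i\lfloor t/2^i\rfloor:0\le i\le h\}.$$

This set contains $0$ and $t$, and $I(t+1)\subseteq I(t)\cup\{t+1\}$ whenever $t+1<H$. At time $t$, we will remember the labels from the times in $I(t)$.

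For each label $a$, let $\mathbb P_a$ be the law of $X_0,\dots,X_H$ with $X_0\sim\mu_a$. Put $a_0=a$ and $Z_0=(0,a_0)$. Recursively, for $1\le t\le H$:

- let $\nu_t$ be the conditional law of $X_t$ under $\mathbb P_a$, given $Z_{t-1}$ and the position of $X_t$;
- let $a_t$ be the label of $\nu_t$;
- put $Z_t=(t,(a_i)_{i\in I(t)})$ if $t<H$, and put $Z_H=(0,a_H)$.

Each $Z_t$ is a function of the positions up to time $t$. Hence $\nu_t$ is a mixture of $t$-fold updates of $\mu_a$. It belongs to $S$ by Lemma 1, so its label is defined.

A *state* is a value taken with positive probability by some $Z_t$, $t<H$, under some $\mathbb P_a$. A state $z$ records its *phase* $t$ and its *root* $a=a_0$. We can therefore define a Markov chain on states by

$$Q(z,z')=\mathbb P_a(Z_{t+1}=z'\mid Z_t=z).$$

The next state is determined by the current state and the next position.

Let $\mu_z$ be the law of $X_t$ under $\mathbb P_a$ given $Z_t=z$, and write $f(z)=f(\mu_z)$ for $f=p_j,q_j,g_j$. The belief $\mu_z$ lies in $S$ and is a mixture of beliefs whose label is the latest label in $z$. Applying (3) twice gives

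$$|q_j(\nu_t)-q_j(Z_t)|\le2\delta\qquad(1\le t\le H,\ j\le D).\tag{4}$$

### 4.3 Strategy evaluation

The chain $Q$ need not approximate the distribution of walks under $\sigma$. We show that it preserves one additive quantity, and that this quantity controls detection. Fix $\tau$ and put

$$W_j=\sum_{i=0}^{j}Q^ig_{j-i},$$

with $W_j=0$ for $j<0$.

**Lemma 2.** *For every state $z$ and every $j\le D$, we have $|W_j(z)-q_j(z)|\le2h\delta$.*

*Proof.* Let $z$ have phase $t$ and root $a$. Let $\ell$ be the largest power of two dividing $t$, with $\ell=H$ if $t=0$. For $0\le i<\ell$ we have $I(t)\subseteq I(t+i)$, so $Z_{t+i}$ determines $Z_t$. Once we condition on $Z_{t+i}$, conditioning on $Z_t$ therefore adds nothing. By induction, $Q^i(z,\cdot)$ is the law of $Z_{t+i}$ given $Z_t=z$, for all $0\le i\le\ell$.

Iterating (1) gives

$$q_j(z)=\sum_{i<\ell}\mathbb E_a[g_{j-i}(X_{t+i})\mid Z_t=z]+\mathbb E_a[q_{j-\ell}(X_{t+\ell})\mid Z_t=z].$$

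Conditioning on $Z_{t+i}$ shows that the $i$th summand is exactly $(Q^ig_{j-i})(z)$. In the last term, condition on $Z_{t+\ell-1}$ and the position of $X_{t+\ell}$. This replaces $X_{t+\ell}$ by $\nu_{t+\ell}$. By (4), that term is within $2\delta$ of $(Q^\ell q_{j-\ell})(z)$.

Since $W_j=\sum_{i<\ell}Q^ig_{j-i}+Q^\ell W_{j-\ell}$, we obtain

$$|W_j(z)-q_j(z)|\le2\delta+\max_{z'}|W_{j-\ell}(z')-q_{j-\ell}(z')|,$$

where $z'$ ranges over states of phase $(t+\ell)\bmod H$.

If $t=0$, then $j-\ell<0$, both remainder terms vanish, and $W_j(z)=q_j(z)$. From any other phase, each application of the inequality at least doubles $\ell$. Phase $0$ is thus reached after at most $h$ applications. ∎

**Lemma 3.** *Let $0\le j\le D$. Started in $z$, the chain $Q$ detects an attack at $\tau$ at one of the times $1,\dots,j$ with probability at least $p_j(z)-4h\delta$.*

*Proof.* Put $U_i=W_i-g_i$. Lemma 2 gives $|U_i-p_i|\le2h\delta$ for all $i\le D$. Let $z=z_0,z_1,\dots$ be a run of $Q$, and let $Y_i$ indicate a visit to $\tau$ at time $i$ whose detection trial succeeds. By (2),

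$$U_j(z)=\mathbb E\sum_{i=1}^jY_i\,(1-p_{j-i}(z_i)).$$

Let $\kappa$ be the first $i\ge1$ with $Y_i=1$. The Markov property at time $\kappa$ yields

$$U_j(z)=\mathbb E\Big[\mathbf 1[\kappa\le j]\,\big(1-p_{j-\kappa}(z_\kappa)+U_{j-\kappa}(z_\kappa)\big)\Big]\le\mathbb P(\kappa\le j)+2h\delta.$$

Since $U_j(z)\ge p_j(z)-2h\delta$, the lemma follows. ∎

*Proof of Theorem 1.* The memory elements of $\sigma'$ at $v$ are the states whose position is $(e,\mathit{time}(e))$ for an edge $e$ ending in $v$. From such a pair $(v,z)$, draw $z'$ from $Q^{\mathit{time}(e)}(z,\cdot)$. The state $z'$ is at the start of some edge $(v,w)$, and $\sigma'$ moves to $(w,z')$. Together, $z$ and $w$ determine all intermediate positions and hence $z'$. So $\sigma'$ is deterministic-update.

After entering an eligible edge that ends in $(v,z)$, the Defender moves as $Q$ does from $z$. The belief $\mu_z$ is not bad. By Lemma 3, every attack launched there causes expected damage at most $c+4h\delta=1-\mathrm{Val}(\sigma)+\varepsilon$.

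A state consists of a phase and at most $h+1$ labels, which gives the size bound. The asymptotic form follows from $\binom{m+K-1}{K}\le m^K$. ∎

## 5 Examples

Both examples have perfect detection. They share a way of choosing attack times and a counting inequality.

Suppose the Defender walks in *laps* of duration $P$. Let $g$ be a vertex visited once per lap, at a fixed time in the lap, and entered only by edges of length 1. Let $\tau$ be a target that can be visited only at one fixed time in the lap, its *slot*. Suppose the slot comes $o$ time units after $g$, where $0<o<P$. We call $\tau$ a *$(g,\ell)$-test* if $d(\tau)=o+\ell P$. Then:

- **(T1)** An attack launched on an edge entering $g$ covers exactly the next $\ell$ slots. Indeed, the slots occur at times $1+o+iP$, $i\ge0$.
- **(T2)** Every attack covers the first $\ell$ slots after the next arrival at $g$. Indeed, that arrival is at most $P$ time units away.

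By (T2), to bound the true damage at $\tau$, it suffices to bound the probability of missing these $\ell$ slots given the walk up to an arrival at $g$.

**Lemma 4.** *Let $\Phi_1,\dots,\Phi_M$ be bounded random variables with $\mathbb Ee^{\Phi_z}\le1$. Every random index $Z$ satisfies $\mathbb E\Phi_Z\le\ln M$.*

*Proof.* By Jensen's inequality, $e^{\mathbb E\Phi_Z}\le\mathbb Ee^{\Phi_Z}\le\sum_z\mathbb Ee^{\Phi_z}\le M$. ∎

### 5.1 Patrolling a ring

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $0<\varepsilon\le1/3000$ and $m\ge\varepsilon^{-20}$, there are a patrolling graph and a regular strategy $\sigma$ of size at most $m$ such that every regular $\sigma'$ with $\mathrm{RVal}(\sigma')\ge\mathrm{Val}(\sigma)-\varepsilon$ has size at least $m^{c_0/\varepsilon^2}$. The graph has unit edges, perfect detection, costs in $[1/5,1]$, and $n,D=O(\varepsilon^{-2}\log m)$.*

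The graph rewards the Defender for making each lap slightly opposed to the previous one, and punishes predictability. A short secret sketch of the previous lap meets both demands. An observable sketch has to be long.

*Proof.* Let $q$ be the largest odd integer not exceeding $(3000\varepsilon)^{-2}$. Put $b=\lfloor\frac12\log m\rfloor$ and $k=bq$, so that $k=\Theta(\varepsilon^{-2}\log m)$. Set

$$\rho=2^{-(q-1)}\binom{q-1}{(q-1)/2},\qquad\theta=\frac1{20},\qquad\eta=\theta\rho,\qquad L=\frac{1-0.7\eta}8.$$

The standard bound $\rho\ge1/\sqrt{2q}$ gives $\varepsilon\le\eta/100$.

**The graph.** Arrange vertices $u_1,\dots,u_k$ in a cycle. Join $u_j$ to the next vertex by two directed paths, indexed by $a\in\{-1,1\}$. Path $a$ has three internal vertices, all of them targets:

| target | attack time | cost |
|---|---|---|
| $\tau_{j,a,1}$ | $(u_j,1)$-test | $2L/(1+\theta)$ |
| $\tau_{j,a,2}$ | $(u_1,1)$-test | $2L/(1+1.1\eta)$ |
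| $\tau_{j,a,3}$ | $(u_1,3)$-test | $1$ |

A lap starts at $u_1$, takes $P=4k$ time units, and is described by a vector $x\in\{-1,1\}^k$. We have $n=7k$ and $D<16k$, and all costs exceed $1/5$.

**A strategy with secret memory.** For $x\in\{-1,1\}^q$ and a uniform $y\in\{-1,1\}^q$,

$$\mathbb E[\mathrm{sgn}\langle x,y\rangle\,y_r]=\rho x_r.$$

This holds because $y_r$ affects the sign exactly when the other $q-1$ summands cancel.

Draw $N=800q^2$ independent copies $y^1,\dots,y^N$. By Hoeffding's inequality, the bounds

$$\Big|\frac1N\sum_{J=1}^N\mathrm{sgn}\langle x,y^J\rangle\,y^J_r-\rho x_r\Big|\le\frac\rho{10}\qquad\text{for all }x,r\tag{5}$$

fail with probability at most $2q2^qe^{-2q}<1$. Fix vectors satisfying (5).

Split a lap into $b$ blocks of $q$ consecutive choices. In each lap, $\sigma$ draws a fresh uniform seed $J\in\{1,\dots,N\}$. For each block $i$, it computes the sign $s_i$ of the inner product of $y^J$ with the choices made in that block. In the *following* lap, it makes the $r$th choice of block $i$ with mean $-\theta s_iy^J_r$, using a fresh coin. The first lap uses arbitrary values for the previous seed and signs.

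The memory holds two seeds, a running sum, and $b$ signs. Each sign is overwritten at the end of its block. The size is at most $2^bN^2(2q+1)\le\sqrt m\,\varepsilon^{-10}\le m$.

Let $x^t$ denote lap $t$. The seed drawn in that lap is independent of $x^1,\dots,x^t$. By (5),

$$-x^t_j\ \mathbb E[x^{t+1}_j\mid x^1,\dots,x^t]\in[0.9\eta,\,1.1\eta].$$

By (T2), attacks at the three kinds of targets are therefore missed with probability at most

$$\frac{1+\theta}2,\qquad\frac{1+1.1\eta}2,\qquad\frac{(1+1.1\eta)(1-0.9\eta)^2}8\le L,$$

respectively. Hence $\mathrm{Val}(\sigma)\ge1-L$.

**Strategies with observable memory.** Let $\sigma'$ have size $M$ and $\mathrm{RVal}(\sigma')\ge1-L-\varepsilon$. Start it at an eligible pair over $u_1$. We apply (T1) to each kind of target, for both values of $a$.

The first kind shows that, given the entire past including the memory, every choice has conditional mean of absolute value at most $\theta+10\varepsilon\le0.055$.

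For a memory element $z$ at $u_1$, let $w(z)\in\mathbb R^k$ be the mean of the lap started from $z$. The second kind gives $\|w(z)\|_\infty\le1.1\eta+10\varepsilon\le1.2\eta$.

The third kind gives, for every $j$,

$$\tfrac14\,\mathbb E[1+x^1_jx^2_j+x^2_jx^3_j+x^1_jx^3_j]=\mathbb P(x^1_j=x^2_j=x^3_j)\le2(L+\varepsilon).$$

So the three correlations sum to at most $-0.7\eta+8\varepsilon\le-0.6\eta$. Summing over $j$, we find laps $t<t'$ with $\mathbb E\langle x^t,x^{t'}\rangle\le-0.2\eta k$. Let $Z$ be the memory at the start of lap $t'$. By the Markov property,

$$\mathbb E\langle x^t,w(Z)\rangle\le-0.2\eta k.$$

Let $\xi_j$ be $x^t_j$ minus its conditional mean given the entire past. Then

$$-\mathbb E\langle\xi,w(Z)\rangle\ge(0.2-0.055\cdot1.2)\,\eta k\ge0.12\,\eta k.\tag{6}$$

For each fixed $z$, put

$$\Phi_z=-\frac{\langle\xi,w(z)\rangle}{12\eta}-\frac k{200}.$$

The $\xi_j$ are martingale differences, each conditionally confined to an interval of length 2. Their coefficients in $\Phi_z$ have absolute value at most $1/10$. Applying Hoeffding's lemma to one coordinate at a time gives $\mathbb Ee^{\Phi_z}\le1$. By Lemma 4 and (6),

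$$\ln M\ge\frac k{100}-\frac k{200}=\Omega(\varepsilon^{-2}\log m).\qquad∎$$

### 5.2 Patrolling a corridor

**Theorem 3.** *For all integers $k,R\ge2$, there are a patrolling graph with $7k$ vertices and a regular strategy $\sigma$ of size at most $4k$ with the following property. Every regular $\sigma'$ satisfying*

$$1-\mathrm{RVal}(\sigma')\le R\,(1-\mathrm{Val}(\sigma))$$

*has size at least $\exp\big(k/(320R^2\ln(2R))\big)$. Edges have length 1 or 2, and detection is perfect. The attack times and the reciprocals of the costs and of $1-\mathrm{Val}(\sigma)$ are bounded by a polynomial in $k$ and $R$.*

Here the Defender walks down a corridor, inspects some offices at random, and walks back. On the way back he must sometimes skip an office. It has to be one that he has just inspected, and it has to be hard to predict which.

*Proof.* Set

$$p=\frac1{4R},\qquad W=\lceil4Rk\ln(2R)\rceil,\qquad L=\frac1{2048Rk^2W^2},\qquad P=6k.$$

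**The graph.** There are *offices* $\tau_0,\dots,\tau_{k-1}$ and vertices $s_i,a_i,b_i$ for $0\le i<2k$. We call the $s_i$ *stations* and read their indices modulo $2k$. With $j(i)=\min(i,2k-1-i)$, the edges are

$$s_i\to a_i\to\tau_{j(i)}\to s_{i+1},\qquad s_i\to b_i\to s_{i+1}.$$

The edges $s_i\to b_i$ have length 2, and all others have length 1. A *move* from one station to the next station visited thus takes three time units.

Each office has two exits, so a move from $s_i$ may also end in $s_{-i}$. We call this a *reversal*. A walk without reversals consists of laps of duration $P$, going out from $s_0$ to $s_k$ and then back. The tests below refer to these laps. Office $\tau_j$ has two slots per lap, $\Delta_j=3(2k-1-2j)$ time units apart.

| target | attack time | cost |
|---|---|---|
| $s_i$ | $P$ | $1$ |
| $\tau_j$ | $P+\Delta_j$ | $1$ |
| $b_i$, $i<k$ | $(s_i,1)$-test | $L/p$ |
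| $a_i$, $i\ge k$ | $(s_k,1)$-test | $kL$ |
| $b_i$, $i\ge k$ | $(s_0,W)$-test | $2RL$ |

**A strategy with secret memory.** The strategy $\sigma$ starts at $s_0$ and never reverses. In each lap it draws a uniform $J\in\{0,\dots,k-1\}$. On the way out, it visits each office independently with probability $p$. On the way back, it visits every office, except that it bypasses $\tau_J$ if it visited $\tau_J$ on the way out. It stores $J$, one bit for that visit, and its direction, so its size is at most $4k$.

Each station is visited every $P$ time units. Each office $\tau_j$ is visited in every lap, at intervals of at most $P+\Delta_j$. Attacks at these targets are always detected.

The walk up to $s_k$ reveals nothing about $J$. By (T2), attacks at the other three kinds of targets are missed with probability at most $p$, $1/k$ and $(1-p/k)^W\le1/(2R)$, respectively. No attack causes expected damage above $L$. Attacking $b_1$ on an edge entering $s_1$ attains $L$. Hence $1-\mathrm{Val}(\sigma)=L$.

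**Removing reversals.** Let $\sigma'$ have size $M$ and $1-\mathrm{RVal}(\sigma')\le RL$. Start from any eligible pair over a station, and let $v_0,v_1,\dots$ be the stations visited.

An attack at a station, launched on an edge entering $v_0$, covers exactly $v_0,\dots,v_{2k-1}$. So this sequence lists all stations, except with probability at most $2kRL$. The same holds for $v_1,\dots,v_{2k}$. When both hold, $v_{2k}=v_0$.

Give $s_i$ the level $\min(i,2k-i)$. A reversal keeps the level, and any other move changes it by one. A closed walk of $2k$ moves through levels $0$ and $k$ therefore has no reversal. Consequently, from every eligible pair over a station, the next move is a reversal with probability at most $4kRL$.

Modify the chain by conditioning each move on not being a reversal. An attack launched on an edge entering a station depends on at most $2k(W+1)\le4kW$ moves. By coupling, the modified chain misses such an attack at a target $\tau$ with probability at most

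$$\frac{RL}{\alpha(\tau)}+\zeta,\qquad\text{where }\ \zeta=16k^2WRL=\frac1{128W}.\tag{7}$$

**Counting memory elements.** Start the modified chain at $s_0$, with a memory distribution that is stationary from lap to lap. In the first lap, let $A$ index the offices visited on the way out, and let $C$ index those bypassed on the way back. Let $Z$ be the memory at $s_k$, and put $w_j(z)=\mathbb P(j\in C\mid Z=z)$. From (7) and (T1), we obtain four facts.

1. Given the entire past, each office is visited on the way out with probability at most $Rp+\zeta\le1/2$.
2. We have $w_j(z)\le R/k+\zeta\le2R/k$.
3. With probability at least $1/2-\zeta\ge1/4$, office $j$ is bypassed on the way back in one of the first $W$ laps. By stationarity, $\mathbb P(j\in C)\ge1/(4W)$.
4. We have $\mathbb P(j\in C\setminus A)\le2(RL+\zeta)\le1/(32W)$. Indeed, an attack at $\tau_j$ launched on an edge entering $s_0$ ends before the return slot of the second lap. It succeeds if $j\in C\setminus A$ and $\tau_j$ is also bypassed on the way out in the second lap. By fact 1, the latter event has conditional probability at least $1/2$.

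Put $u_j(z)=kw_j(z)/(2R)$, which lies in $[0,1]$ by fact 2, and define

$$\Phi_z=\sum_ju_j(z)\big(\mathbf 1[j\in A]-\tfrac34\big).$$

For $u\in[0,1]$, fact 1 bounds the conditional mean of $e^{u(\mathbf 1[j\in A]-3/4)}$, given the past, by

$$e^{-3u/4}\,\frac{1+e^u}2=e^{-u/4}\cosh(u/2)\le e^{-u/4+u^2/8}\le1.$$

Hence $\mathbb Ee^{\Phi_z}\le1$ for each fixed $z$. The sets $A$ and $C$ are independent given $Z$. By Lemma 4 and facts 3 and 4,

$$\ln M\ge\mathbb E\Phi_Z=\frac k{2R}\sum_j\Big(\tfrac14\mathbb P(j\in C)-\mathbb P(j\in C\setminus A)\Big)\ge\frac{k^2}{64RW}.$$

The theorem follows from $W\le5Rk\ln(2R)$. ∎

For fixed $R$, the exponent is optimal up to a factor $O(\log^2k)$. To see this, apply Theorem 1 with $\varepsilon=L$ and $m=4k$, and use $\binom{m+K-1}K\le(K+1)^m$. This gives a strategy with $O(k\log^2k)$ bits and $1-\mathrm{RVal}\le2L$.

The factor $R$ may also grow. With $R=\lceil k^{1/4}\rceil$, even a polynomial loss in damage requires $\exp(\Omega(\sqrt k/\log k))$ observable elements.

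## 6 Conclusion

Optimizing $\mathrm{RVal}$ in place of $\mathrm{Val}$ has a cost that better optimization cannot remove. For a small additive loss $\varepsilon$ and $m\ge\varepsilon^{-20}$, the worst-case number of memory bits grows by a factor $\varepsilon^{-2}$, up to factors polylogarithmic in $n$ and $D$. For a relative loss in damage, the number of memory elements can grow exponentially.

Theorem 1 is an existence result, and we have not optimized the constants in the examples. It remains open whether the polylogarithmic factors can be removed from the exponent, so that $m^{O(1/\varepsilon^2)}\cdot\mathrm{poly}(n,D)$ observable elements always suffice.

## A Proof of Lemma 1

**Closure.** Safety is preserved by updates, by definition. An update of a mixture is a mixture of the corresponding updates of those components for which they are defined. A mixture of beliefs that are not bad is not bad, because each $p_j$ is linear. So safety is also preserved by mixtures.

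A belief at the start of an edge longer than $D$ is bad, since an attack at a target of cost $1>c$ then surely succeeds. Hence updates never lead out of $S$, and every safe belief leads into $S$ once it reaches a vertex. It remains to find one safe belief.

**Existence.** Let $\mu_t$ be the conditional law of $X_t$ under $\sigma$, given the positions up to time $t$. Consider the Attacker who waits until $\mu_t$ is bad and then attacks a target witnessing this. If he attacked almost surely, his expected damage would be at least $c>1-\mathrm{Val}(\sigma)$. So the event $F$ that no $\mu_t$ is bad has positive probability.

By Lévy's zero–one law, the conditional probability of $F$ given the positions up to time $t$ tends to 1 almost surely on $F$. For every $i\ge1$, there is therefore a belief $\mu^{(i)}$ from which the probability of ever meeting a bad belief is at most $1/i$. Pass to a subsequence with a common position that converges to a belief $\mu$.

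Suppose some finite sequence of positions, of probability $\vartheta>0$, leads from $\mu$ to a bad belief. Both its probability and the resulting belief depend continuously on the initial belief near $\mu$, and being bad is an open condition. For all large $i$ in the subsequence, the same positions then lead from $\mu^{(i)}$ to a bad belief with probability at least $\vartheta/2$. This contradicts the bound $1/i$. Hence $\mu$ is safe. ∎
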